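# How should a discount function end? Worst-case performance of economic model predictive control without terminal conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounted economic model predictive control (E-MPC) multiplies the stage cost by a weight that falls from one to zero over the prediction horizon $N$. The existing guarantees for periodic operation require the discount function to reach zero with a negative slope. We show that this requirement limits the worst-case performance. We consider Lipschitz problems whose optimal periodic orbit is reachable and locally controllable with a linear bound, and which are strictly dissipative with growth order $q\ge2$. If a sufficiently smooth discount vanishes to order $m\ge1$ at the end of the horizon, then the orbit is practically asymptotically stable and the loss in average performance is $O(N^{-\min\{m,\,q/(q-1)\}})$, with an extra logarithm if $m=q/(q-1)$. This exponent is attained, and no non-increasing weights guarantee an exponent above $q/(q-1)$. For $q=2$, no discount with a negative final slope guarantees more than $N^{-1}$, whereas a cubic discount guarantees $N^{-2}$. We also determine the exact worst-case loss of every non-increasing weight sequence when only the span of a solution of the average-cost Bellman equation is prescribed.

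**Keywords:** Economic model predictive control, periodic optimal control, discount functions, worst-case performance.

## 1 Introduction

E-MPC without terminal conditions needs no prior knowledge of the optimal operating behavior. If this behavior is a steady state, strict dissipativity and controllability yield near-optimal performance and practical stability [4], [5]. If it is a periodic orbit, the scheme can fail for arbitrarily long horizons [3]. A linear discount on the stage cost removes this failure [2].

Schwenkel, Briem, Müller, and Allgöwer [1] extended this guarantee to weights $\beta(k/N)$ from a large class of discount functions. They proved that the performance loss tends to zero, without giving a rate, and compared several discounts numerically. Subsequent work identified the limit of the associated value functions [6] and studied non-averaged performance with terminal conditions [7].

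All discounts in [1], [2], and [6] reach zero with a negative slope. In [1], this condition is introduced as a convenience for the proofs and is regarded as harmless. In this work, we ask whether the way in which the discount reaches zero matters, and we find that it determines the worst-case convergence exponent.

We use the assumptions of [1] with Lipschitz data, a linear controllability bound, and a rotated cost that grows at least like the $q$-th power of the distance to the orbit, where $q\ge2$. With $\theta=1/(q-1)$, Theorems 1 and 2 give the following losses, up to constant factors.

| Discount (Definition 2) | Upper bound for every problem | Lower bound for one fixed problem |
|---|---|---|
| none, optimal steady state | not considered | $N^{-\theta}$ |
| any discount admitted in [1] | $N^{-1}$, if it has order $1$ | $N^{-1}$ |
| order $1\le m<1+\theta$ | $N^{-m}$ | $N^{-m}$ |
| order $m=1+\theta$ | $N^{-1-\theta}\log N$ | $N^{-1-\theta}$ |
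| order $m>1+\theta$ | $N^{-1-\theta}$ | $N^{-1-\theta}$ |

The last lower bound holds for all non-increasing weights, so a sufficiently flat end is optimal. Such a discount also improves the worst case for steady states by at least one power of $N$, although no benefit of discounting was observed for steady states in [1]. The lower bounds use nonsmooth costs and do not conflict with the exponential rates seen in a smooth example in [1].

The closest quantitative results come from fixed-point theory. Dynamic programming with decreasing weights is a Halpern iteration for the Bellman operator, anchored at zero. An $O(1/N)$ residual bound for this iteration is due to Sabach and Shtern [8]. Contreras and Cominetti [9] found tight residual bounds and the optimal step sizes in normed spaces. Lee and Ryu [10] proved an $O(1/N)$ policy loss for finite average-reward Markov decision processes, together with a lower bound of the same order for the residual.

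Theorem 1 passes below this order by using strict dissipativity. Without strict dissipativity, Theorem 3 gives the exact worst case of the closed-loop loss itself, for all non-increasing weights. It also confirms a conjecture of [1].

*Outline.* Section 2 describes the setting. Section 3 presents the results, and the lemmas used there are proved in the Appendix. Section 4 constructs the worst-case examples, and Section 5 concludes.

*Notation.* We write $r^+=\max\{r,0\}$, $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, and $\mathbb Z_p$ for the integers modulo $p$. The norm $\|\cdot\|$ is Euclidean, and $\mathcal K_\infty$, $\mathcal L$, $\mathcal{KL}$ are the usual classes of comparison functions. The positive constants $c$ and $C$ may change from line to line. They may depend on the problem and on the discount, but not on $N$, the time index, or the state.

## 2 Problem setup

We study the system $x(t+1)=f(x(t),u(t))$ with constraints $x\in\mathbb X\subset\mathbb R^{n_x}$, $u\in\mathbb U\subset\mathbb R^{n_u}$ and stage cost $\ell$. The solution starting at $x$ is $x_u(k,x)$, and $\mathbb U^K(x)$ is the set of input sequences of length $K$ that keep it in $\mathbb X$. Performance is measured by
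$$J^{\rm av}_\infty(x,u)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell\big(x_u(t,x),u(t)\big).$$

**Definition 1 (Periodic orbit).** A $p$-periodic orbit is a map $\Pi=(\Pi_{\mathbb X},\Pi_{\mathbb U}):\mathbb Z_p\to\mathbb X\times\mathbb U$ with $f(\Pi(i))=\Pi_{\mathbb X}(i+1)$. It is *minimal* if $\Pi_{\mathbb X}$ is injective. The distances to the images of $\Pi$ and $\Pi_{\mathbb X}$ are denoted by $\|(x,u)\|_\Pi$ and $\|x\|_{\Pi_{\mathbb X}}$.

The first three assumptions are those of [1].

**Assumption 1 (Continuity and compactness).** The set $\mathbb X\times\mathbb U$ is compact, and $f$ and $\ell$ are continuous on it.

**Assumption 2 (Strict dissipativity).** There are a minimal $p^\star$-periodic orbit $\Pi^\star$ with average cost $\ell^\star$, a continuous $\lambda:\mathbb X\to\mathbb R$, and $\underline\alpha\in\mathcal K_\infty$ such that
$$\tilde\ell(x,u):=\ell(x,u)-\ell^\star+\lambda(x)-\lambda(f(x,u))\ge\underline\alpha\big(\|(x,u)\|_{\Pi^\star}\big)\tag{1}$$
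for all $x\in\mathbb X$ and $u\in\mathbb U^1(x)$. We abbreviate $d(x)=\|x\|_{\Pi^\star_{\mathbb X}}$.

**Assumption 3 (Controllability and reachability).** There are $\kappa>0$, $M_1,M_2\ge1$, and $\alpha_c\in\mathcal K_\infty$ with the following properties.

- If $x,y\in\mathbb X$ lie within distance $\kappa$ of the same point of $\Pi^\star_{\mathbb X}$, then some $u\in\mathbb U^{M_1}(x)$ steers $x$ to $y$ with $\|(x_u(k,x),u(k))\|_{\Pi^\star}\le\alpha_c(\max\{d(x),d(y)\})$ for all $k<M_1$.
- Every state can be steered feasibly into $\{d\le\kappa\}$ in at most $M_2$ steps.

To obtain rates, we make these assumptions quantitative.

**Assumption 4 (Growth order).** The functions $f$, $\ell$, $\lambda$ are Lipschitz, $\alpha_c(r)=L_cr$, and $\underline\alpha(r)=ar^q$, where $L_c,a>0$ and $q\ge2$. We set $\theta=1/(q-1)\in(0,1]$.

### 2.1 Discounted economic MPC

A *weight sequence* is a sequence $1=b_0\ge\dots\ge b_{N-1}>0$. At the state $x$, the controller solves
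$$V_N(x)=\min_{u\in\mathbb U^N(x)}\sum_{k=0}^{N-1}b_k\,\ell\big(x_u(k,x),u(k)\big)\tag{2}$$
and applies the first element $\mu_N(x)$ of a minimizer. Its *loss* is
$$E_N=\sup_{x\in\mathbb X}J^{\rm av}_\infty(x,\mu_N)-\ell^\star .$$
All upper and lower bounds below hold for every choice among the minimizers.

A discount function $\beta$ gives the weights $b_k=\beta(k/N)$ for $k<N$. The undiscounted scheme has $b_k=1$ for $k<N$. In every case we put
$$b_k=0\ \ (k\ge N),\qquad w_0=0,\qquad w_k=b_{k-1}-b_k\ \ (k\ge1),\qquad n_k=N-k+1 .$$

**Definition 2 (Discount functions).** Let $\beta:[0,1]\to[0,1]$ be non-increasing with $\beta(0)=1$ and $\beta(1)=0$.

- We call $\beta$ *steep* if it is Lipschitz, piecewise $C^1$, and satisfies $\limsup_{\xi\to1}\beta'(\xi)<0$. This is the class considered in [1].
- We say that $\beta$ has *order* $m\ge1$ if $\beta(\xi)=(1-\xi)^m\phi(\xi)$, where $\phi$ is positive and continuous on $[0,1]$, and is $C^2$ on each of finitely many closed intervals covering $[0,1]$. If $m>1$, we also require $\phi\in C^1[0,1]$.

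**Example 1 (Orders).** The discounts $1-\xi$, $\min\{1,2-2\xi\}$, and $1-\xi^j$ with $j\in\mathbb N$ from [1] are steep and have order $1$. The discounts $(1-\xi)^m$ and $\big(1-((2\xi-1)^+)^2\big)^m$ have order $m$. The latter leaves the first half of the horizon undiscounted, as recommended in [1].

## 3 Main results

**Theorem 1 (Rate and stability).** *Let Assumptions 1–4 hold and let $\beta$ have order $m\ge1$. Then $E_N\le C\rho_N$ for all $N$, where*
$$\rho_N=\begin{cases}N^{-m},&m<1+\theta,\\ N^{-1-\theta}\log(2N),&m=1+\theta,\\ N^{-1-\theta},&m>1+\theta.\end{cases}$$
*Moreover, there are $\gamma\in\mathcal{KL}$ and $\varepsilon\in\mathcal L$ such that every closed-loop trajectory satisfies*
$$\|(x(t),u(t))\|_{\Pi^\star}\le\max\{\gamma(d(x(0)),t),\varepsilon(N)\}\qquad\text{for all }t\ge0 .$$

*Proof.* By compactness, it suffices to treat large $N$. After adding constants to $\ell$ and $\lambda$, we may assume that $\ell^\star=0$ and that $\lambda^\star(i):=\lambda(\Pi^\star_{\mathbb X}(i))$ has mean zero on $\mathbb Z_{p^\star}$.

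For a feasible trajectory $(x_k,u_k)$, write $\tilde\ell_k=\tilde\ell(x_k,u_k)$. Summation by parts gives
$$\lambda(x_0)+\sum_{k=0}^{N-1}b_k\ell(x_k,u_k)=\sum_{k=1}^N\big(b_{k-1}\tilde\ell_{k-1}+w_k\lambda(x_k)\big).\tag{3}$$
We call the right-hand side the *rotated objective*. Let $R_k(x)$ be the infimum of its tail $\sum_{j=k}^N(b_{j-1}\tilde\ell_{j-1}+w_j\lambda(x_j))$ over feasible trajectories starting from $x_{k-1}=x$. Then $W:=R_1=V_N+\lambda$.

We need three lemmas. The first uses candidate solutions that leave the previous prediction at different times, an idea familiar from stabilizing MPC [11], and averages over these times.

**Lemma 1 (Averaged candidate solution).** *Let Assumption 1 hold, let every state have a feasible input, and let $\tilde\ell$ be defined as in (1) with $\ell^\star=0$ and any bounded $\lambda$. For $1=\sigma_0\ge\dots\ge\sigma_N=0$, put*
$$\pi_k=\sigma_{k-1}-\sigma_k,\qquad e_k=b_k-\sigma_kb_{k-1},\qquad g_k=w_k-\sigma_{k-1}w_{k-1}.$$
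*Then every optimal trajectory of (2) satisfies*
$$W(x_1)-W(x_0)\le-\tilde\ell_0-\sum_{k=1}^{N-1}e_k\tilde\ell_k+\sum_{k=1}^N\big(\pi_kR_k(x_k)-g_k\lambda(x_k)\big).\tag{4}$$

**Lemma 2 (Weights).** *Put $v_k=\sum_{l\ge k}|w_l-w_{l+1}|$. The following holds for $k\in\mathbb I_{[1,N]}$.*

*(a) Let $\beta$ have order $m$, or let it be steep and set $m=1$. Then $w_k\le C/N$, and there are $c_0>0$ and $\delta\in(0,\frac12)$ such that*
$$c_0(n_k/N)^m\le b_{k-1}\le C(n_k/N)^m,\qquad\text{and}\qquad w_k\ge c_0b_{k-1}/n_k\ \text{ if }n_k\le2\delta N.$$

*(b) Let $\beta$ have order $m$. Then $w_k\le v_k\le Cb_{k-1}/n_k$ and $|w_k-w_{k+1}|\le Cb_{k-1}/n_k^2$. If $m=1$, the last bound may fail at a bounded number of exceptional indices.*

Let $\iota(x)\in\mathbb Z_{p^\star}$ be the index of a point of $\Pi^\star_{\mathbb X}$ nearest to $x$. Since $\lambda^\star$ has bounded partial sums, every finitely supported sequence $(z_l)$ satisfies
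$$\Big|\sum_{l\ge k}z_l\lambda^\star(i+l)\Big|\le C\sum_{l\ge k}|z_l-z_{l+1}|.\tag{5}$$
In particular, $\Psi_k(i):=\sum_{j=k}^Nw_j\lambda^\star(i+j-k+1)$ satisfies $\|\Psi_k\|_\infty\le Cv_k$.

**Lemma 3 (Phases).** *Let Assumptions 1–4 hold.*

*(a) Given $G_1,\dots,G_T:\mathbb Z_{p^\star}\to\mathbb R$, put $\Gamma_k(i)=\sum_{l=k}^TG_l(i+l-k)$. Every feasible trajectory satisfies*
$$\Big|\sum_{k=1}^TG_k(\iota(x_k))-\Gamma_1(\iota(x_1))\Big|\le C\sum_{k=1}^{T-1}\|\Gamma_{k+1}\|_\infty\,\tilde\ell_k,$$
*where $C$ depends only on the problem.*

*(b) For all $x\in\mathbb X$ and $k\in\mathbb I_{[1,N]}$, we have $R_k(x)\le Cb_{k-1}d(x)+\Psi_k(\iota(x))$.*

*Step 1: the oscillation along the orbit.* We apply Lemma 1 with $\sigma_k=(1-A/n_k)^+$ for $k\in\mathbb I_{[1,N]}$. The constant $A\ge2$ is fixed below, and $N\ge A$. Extend $\sigma_k$ and $g_k$ by zero beyond $N$.

Put $G_k=\pi_k\Psi_k-g_k\lambda^\star$ and define $\Gamma_k$ as in Lemma 3(a) with $T=N$. The sequence $\sigma$ is monotone with values in $[0,1]$, and $w_l\le v_k$ for $l\ge k$. Hence $\sum_{l>k}|g_l-g_{l+1}|\le3v_k$. With (5) and $\sum_l\pi_l=1$, we obtain
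$$\|\Gamma_{k+1}\|_\infty\le Cv_k\qquad(k\ge0),$$
with a constant independent of $A$. In particular, $\|\Gamma_1\|_\infty\le C/N$, because $v_0\le2v_1$. Moreover, $\Gamma_1$ has mean zero.

Insert Lemma 3 and the bound $|\lambda(x)-\lambda^\star(\iota(x))|\le Cd(x)$ into (4). This gives
$$\begin{aligned}W(x_1)-W(x_0)\le{}&-\tilde\ell_0+\Gamma_1(\iota(x_1))-\sum_{k=1}^{N-1}(e_k-C_1v_k)\tilde\ell_k\\&+C\sum_{k=1}^N\big(|g_k|+\pi_kb_{k-1}\big)d(x_k),\end{aligned}\tag{6}$$
where $C_1$ is independent of $A$. For $n_k\ge A$ we have $e_k=Ab_{k-1}/n_k-w_k$. By Lemma 2(b), we can therefore fix $A$ so that
$$e_k-C_1v_k\ge b_{k-1}/n_k\qquad\text{whenever }n_k\ge A .$$

*Step 2: the distance from the orbit.* We bound the contribution of each index $k$ to the two sums in (6). We use Young's inequality in the form $sr-ar^q\le Cs^{1+\theta}$ for $r,s\ge0$.

- The indices with $n_k<A$ together contribute at most $CN^{-m}$.
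- The index $k=1$ contributes at most $Cd(x_1)/N$, since $\pi_1=A/N$ and $g_1=w_1$.
- The indices for which $k-1$ is exceptional together contribute at most $C/N$. They occur only if $m=1$.

For every other $k$, we have $\pi_k\le A/n_k^2$ and
$$|g_k|\le|w_k-w_{k-1}|+Aw_{k-1}/n_{k-1}\le Cb_{k-1}/n_k^2 .$$
Its contribution is therefore at most
$$\frac{b_{k-1}}{n_k}\Big(\frac{C\,d(x_k)}{n_k}-a\,d(x_k)^q\Big)\le C\,b_{k-1}n_k^{-2-\theta}.$$
Since $\sum_{n=1}^N(n/N)^mn^{-2-\theta}\le C\rho_N$, we arrive at
$$W(x_1)-W(x_0)\le-\tilde\ell_0+\Gamma_1(\iota(x_1))+\frac CNd(x_1)+C\rho_N.\tag{7}$$

*Step 3: performance.* Write $\tilde\ell(t)$ for the rotated cost along the closed loop. Apply Lemma 3(a) to the closed loop, with every $G_t$ equal to the function $\Gamma_1$ from (7). This function has mean zero, so its partial sums are bounded by $C/N$. Thus
$$\sum_{t=1}^T\Gamma_1(\iota(x(t)))\le\frac CN\Big(1+\sum_{t=1}^{T-1}\tilde\ell(t)\Big).$$
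Young's inequality also gives $Cd(x(t))/N\le\tilde\ell(t)/4+CN^{-1-\theta}$. Summing (7) along the closed loop, we find for large $N$ that
$$\frac12\sum_{t=0}^{T-1}\tilde\ell(t)\le2\sup|W|+C+CT\rho_N.$$
Here $W$ is bounded, and $\ell$ and $\tilde\ell$ have the same asymptotic average. Hence $E_N\le C\rho_N$.

*Step 4: stability.* By (3), (5), and Lemma 3(a) with $G_k=w_k\lambda^\star$, an optimal trajectory satisfies
$$W(x_0)\ge\tilde\ell_0-Cv_1+\sum_{k=1}^{N-1}(b_k-Cv_k)\tilde\ell_k-C\sum_{k=1}^Nw_kd(x_k).$$
Once $n_k$ exceeds a suitable constant, we have $b_k-Cv_k\ge b_{k-1}/2$, and the index $k$ contributes at least $-Cb_{k-1}n_k^{-1-\theta}$. The remaining indices together contribute at least $-C/N$.

Put $\epsilon_N=\frac CN\sum_{n=1}^Nn^{-\theta}$, which decreases to zero. If its constant is large enough, the last estimate, Lemma 3(b), and (7) give
$$\tilde\ell_0-\epsilon_N\le W(x_0)\le C_2d(x_0)+\epsilon_N,\qquad W(x_1)\le W(x_0)-\tilde\ell_0+\epsilon_N .$$
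With $Y(t)=(W(x(t))-\epsilon_N)^+$ and $\alpha(y)=a(y/C_2)^q$, it follows that
$$Y(t+1)\le\big(Y(t)-\alpha(Y(t))+\epsilon_N\big)^+ .$$
Consequently, the interval $[0,y_N]$ with $y_N=\alpha^{-1}(2\epsilon_N)+\epsilon_N$ is invariant. If $Y(t)>y_N$, then every earlier step decreased $Y$ by at least $\alpha(Y(t))/2$. In that case
$$Y(t)+\tfrac t2\alpha(Y(t))\le C_2d(x(0)),$$
which bounds $Y(t)$ by a $\mathcal{KL}$ function independent of $N$. The claim now follows from $a\|(x(t),u(t))\|_{\Pi^\star}^q\le Y(t)+2\epsilon_N$. ∎

The next result shows that the exponents in Theorem 1 cannot be improved. Each problem in it is fixed, and only the worst initial state depends on $N$.

**Theorem 2 (Lower bounds).** *Fix $q\ge2$ and $p^\star\ge1$. Each of the following statements holds for some problem that satisfies Assumptions 1–4 with these values of $q$ and $p^\star$.*

*(a) For all $N$ and all weight sequences, $E_N\ge(qN)^{-1-\theta}$.*

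*(b) For a given $\beta$ of order $m\in[1,1+\theta)$, or a given steep $\beta$ with $m=1$, we have $E_N\ge cN^{-m}$ for all large $N$. The problem may depend on $\beta$.*

*(c) For the undiscounted scheme, $E_N\ge cN^{-\theta}$ for all large $N$.*

*Proof.* Examples 2 and 3 in Section 4 prove the statements for $p^\star=1$, with dynamics $x(t+1)=u(t)$. For general $p^\star$, append a counter in $\{0,\dots,p^\star-1\}$ that advances cyclically and does not affect the cost. The minimizers do not change, and the assumptions hold with $\kappa=\frac12$ and $M_1=p^\star$. ∎

We now drop periodicity and strict dissipativity. We only suppose that a number $\ell^\star$ and a bounded function $h$ solve the average-cost Bellman equation
$$\ell^\star+h(x)=\inf_{u\in\mathbb U^1(x)}\{\ell(x,u)+h(f(x,u))\}\qquad(x\in\mathbb X).\tag{8}$$
Then $\ell^\star$ is the optimal average performance from every state. For a weight sequence $b$, define
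$$\sigma_0=1,\qquad\sigma_k=\min_{1\le j\le k}\frac{b_j}{b_{j-1}},\qquad\Lambda(b)=\sum_{k=1}^N(w_k-\sigma_{k-1}w_{k-1})^+.\tag{9}$$

**Theorem 3 (Exact worst case).** *Let Assumption 1 and (8) hold, and put $H=\sup h-\inf h$. Then every weight sequence satisfies $E_N\le H\Lambda(b)$.*

*Conversely, for every weight sequence and every $\Lambda'\in(0,\Lambda(b))$, there is a problem with $N+1$ states that satisfies Assumptions 1–3, satisfies (8) with $H\le1$, and has $E_N\ge\Lambda'$.*

*Proof.* Normalize so that $\ell^\star=0$ and $0\le h\le H$, and take $\lambda=-h$. By (8), we have $\tilde\ell\ge0$ and $\inf_u\tilde\ell(x,u)=0$ for every $x$. As $\lambda\le0$, this implies $R_k\le0$. The choice (9) makes every $e_k$ non-negative. Therefore, Lemma 1 gives
$$W(x_1)-W(x_0)\le-\tilde\ell_0+\sum_{k=1}^Ng_kh(x_k)\le-\tilde\ell_0+H\Lambda(b).$$
Averaging along the closed loop proves the bound. The converse is Example 4. ∎

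**Corollary 1 (Comparison of discounts).**

*(a) We have $\Lambda(b)\ge I(b):=\sum_{k=1}^Nw_k^2/b_{k-1}$, with equality if $b_k/b_{k-1}$ is non-increasing.*

*(b) For every steep discount, $\Lambda(b)\to0$, but $\Lambda(b)\ge c\log N/N$ for large $N$. The linear discount has $\Lambda(b)=\frac1N\sum_{n=1}^N\frac1n$, whereas $(1-\xi)^2$ has $\Lambda(b)<4/N$.*

*(c) The minimum of $\Lambda$ over all weight sequences of length $N$ is $r_N$, where $r_1=1$ and $r_{N+1}=r_N-r_N^2/4$. It satisfies $Nr_N\to4$.*

*Proof.* (a) We have $\Lambda(b)\ge\sum_kg_k=\sum_k(1-\sigma_k)w_k\ge I(b)$. If the ratios are non-increasing, then $\sigma_k=b_k/b_{k-1}$ and $g_k=b_{k-1}\pi_k\ge0$, so equality holds throughout.

(b) The lower bound follows from (a) and Lemma 2(a). For the convergence, we use
$$\Lambda(b)\le\sum_{k=1}^N|w_k-w_{k-1}|+\sum_{k=1}^N(1-\sigma_k)w_k .$$
With $\beta'$ extended by zero, the first sum is at most $\|\beta'-\beta'(\cdot-1/N)\|_{L^1}$, which tends to zero. The second is $O(\log N/N)$, since $1-\sigma_k\le C/n_k$ and $w_k\le C/N$. The two special cases follow from (a), the quadratic one from $I(b)=N^{-2}\sum_{n=1}^N(2-1/n)^2$.

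(c) For $N\ge2$, put $b'=(b_1,\dots,b_{N-1})/b_1$. Then $I(b)=(1-b_1)^2+b_1I(b')$. By induction, $I$ has minimum $r_N$, attained at $b_k/b_{k-1}=1-r_{N-k}/2$ for $k<N$. These ratios decrease, so (a) applies. Finally, $r_N\to0$ and $1/r_{N+1}-1/r_N=1/(4-r_N)\to1/4$. ∎

**Remark 1.** The recursion in (c) and the residual counterpart of the equality case in (a) are due to Contreras and Cominetti [9]. A policy loss of about $4H/N$ for quadratic-type weights is proved for finite Markov decision processes in [10]. The new parts are formula (9) for arbitrary weight sequences and the fact that the closed loop attains it, even with a strictly dissipative steady state. The extremal problem depends on $N$, so there is no conflict with Theorem 1.

We can now prove the conjecture in [1, Remark 2], with bounded storage as in [2].

**Corollary 2 (Non-minimal orbits and discontinuous storage).** *Let Assumptions 1–3 hold, except that $\Pi^\star$ need not be minimal and $\lambda$ need only be bounded. Then $E_N\to0$ for every steep discount.*

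*Proof.* We use the standard construction of a solution of (8). Let $z=\Pi^\star_{\mathbb X}(0)$, and let $h(x)$ be the infimum of $\sum(\ell-\ell^\star)$ over all finite feasible trajectories from $x$ to $z$. This function is bounded below by (1) and bounded above by Assumption 3.

For $x\ne z$, equation (8) follows by splitting off the first step. For $x=z$, both sides equal $\ell^\star$, because closed trajectories have a non-negative sum by (1) and $\Pi^\star$ has sum zero. Now apply Theorem 3 and Corollary 1(b). ∎

## 4 Worst-case examples

In all three examples, $\mathbb U=\mathbb X$ and $x(t+1)=u(t)$. The optimal orbit is the steady state $(0,0)$ with $\ell^\star=0$. Assumption 3 holds with $M_1=M_2=1$ and $\alpha_c(r)=\sqrt2\,r$.

**Example 2 (A bound for all weights).** Let $\mathbb X=[-1,1]$ and $\ell(x,u)=|x|^q+|u-x|$. Assumptions 1–4 hold with $\lambda=0$. Start at $\tau=(qN)^{-\theta}$, so that $q\tau^{q-1}=1/N$. By convexity, every trajectory satisfies $|x_k|^q\ge\tau^q-\frac1N\sum_{j<k}|x_{j+1}-x_j|$. Since $\sum_{k>j}b_k\le(N-1)b_j$, its cost is at least
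$$\tau^q\sum_{k=0}^{N-1}b_k+\frac1N\sum_{j=0}^{N-1}b_j|x_{j+1}-x_j|.$$
Staying at $\tau$ is thus the unique minimizer. The closed loop never moves and loses $\tau^q=(qN)^{-1-\theta}$ per step. This proves Theorem 2(a).

**Example 3 (A trap near the steady state).** This example reproduces the waiting effect of [3] arbitrarily close to the optimal steady state. A prediction alternates between two axes and collects a final bonus if it has the right parity. The cheapest way to correct the parity is to wait for one step at the start, so the controller waits forever.

*Constants.* For Theorem 2(b), let $\omega=m$, take $c_0$ and $\delta$ from Lemma 2(a), and put $b_*=\beta(1-\delta)>0$. For Theorem 2(c), let $\omega=\theta$ and $c_0=b_*=1$. In both cases, $\theta\le\omega<1+\theta$ and $w_1\le C/N$.

Put $\nu=\omega/\theta\ge1$. Choose $K$ such that $w_k\le Kb_k$ for all $N$ and all $k\in\mathbb I_{[1,N-1]}$, which is possible by Lemma 2(a). Choose $\eta\in(0,1)$ with $8q\eta^{q-1}\le\min\{b_*,c_0\}$. A small constant $\zeta>0$ is fixed below.

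*The problem.* Label the coordinates of $\mathbb R^5$ by $\mathsf T_0,\mathsf T_1$ (traps), $\mathsf P_0,\mathsf P_1$ (phases), and $\mathsf B$ (bonus), with subscripts read modulo $2$. Let $\mathbb X$ be the union of the five segments from the origin to the unit vectors. Define the set of free transitions
$$\mathcal E=\{(\mathsf T_i,\mathsf T_i),\ (\mathsf T_i,\mathsf P_i),\ (\mathsf P_i,\mathsf P_{i+1}):i=0,1\}\cup\{(\mathsf P_1,\mathsf B)\}.$$
Writing $x^{\mathsf a}$ for the coordinates of $x$, let $\lambda(x)=-\|x\|-x^{\mathsf B}$ and
$$\begin{aligned}\tilde\ell(x,u)={}&\|x\|^q+\|u\|^q+(\|x\|-\|u\|)^++Kx^{\mathsf B}+\sum_{(\mathsf a,\mathsf a')\notin\mathcal E}\min\{x^{\mathsf a},u^{\mathsf a'}\}\\&+\sum_{\mathsf a\in\{\mathsf T_0,\mathsf T_1\}}\big(\zeta(u^{\mathsf a})^\nu+(u^{\mathsf a}-x^{\mathsf a})^+\big).\end{aligned}$$
The stage cost is $\ell(x,u)=\tilde\ell(x,u)-\lambda(x)+\lambda(u)$. All these functions are Lipschitz and $\tilde\ell\ge\|x\|^q+\|u\|^q$. Hence Assumptions 1–4 hold.

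*Reduction to amplitudes.* Let $N\ge3$ be large, and let $x_0$ be the point of norm $\tau=\eta N^{-\theta}$ on the axis $\mathsf T_N$. For a prediction, put $s_k=\|x_k\|$. Its rotated objective equals $\tau^q+\Phi(s)$ plus non-negative terms, where
$$\Phi(s)=\sum_{k=1}^N\big((b_{k-1}+b_k)s_k^q-w_ks_k\big)-w_Ns_N+\sum_{k=0}^{N-1}b_k(s_k-s_{k+1})^+,\qquad s_0=\tau.\tag{10}$$
The non-negative terms are the two sums in $\tilde\ell$ with their weights, the terms $(Kb_k-w_k)x_k^{\mathsf B}$ for $k<N$, and $w_N(s_N-x_N^{\mathsf B})$.

We call the summands of the last sum in (10) *descent terms*. Let $\Phi^\star$ be the minimum of $\Phi$ over $[0,1]^N$. The following lemma, proved in the Appendix, says that a change of parity is never cheap.

**Lemma 4 (Cost of changing parity).** *There is $c_1>0$, independent of $N$ and $\zeta$, such that for all $s\in[0,1]^N$ and $j\in\mathbb I_{[0,N-1]}$,*
$$\Phi(s)+b_j\min\{s_j,s_{j+1}\}\ge\Phi^\star+c_1N^{-\omega}.$$

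Fix $\zeta=\min\{c_1/2,\,1/(2\nu)\}$. We compare two kinds of predictions.

*Predictions that leave the trap.* Suppose that $x_1$ is not on the axis $\mathsf T_N$. We claim that the non-negative terms add up to at least $b_j\min\{s_j,s_{j+1}\}$ for some $j$. This is clear if some $s_k$ vanishes or if some transition is not in $\mathcal E$.

Otherwise, since no free transition leaves $\mathsf B$, the state $x_k$ lies on $\mathsf P_{N+k-1}$ for $1\le k\le N-1$. In particular, $x_{N-1}$ lies on $\mathsf P_0$. Then $x_N^{\mathsf B}=0$, and the term $w_Ns_N=b_{N-1}s_N$ is present, which proves the claim. By Lemma 4, every such prediction has rotated objective at least $\tau^q+\Phi^\star+c_1N^{-\omega}$.

*Predictions that wait.* If $x_1$ is on the axis $\mathsf T_N$, including the origin, the rotated objective is at least $\tau^q+\hat\Phi(s)$, where
$$\hat\Phi(s)=\Phi(s)+\zeta s_1^\nu+(s_1-\tau)^+ .$$
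For every $s$, equality holds along the axes $\mathsf T_N,\mathsf T_N,\mathsf P_N,\mathsf P_{N+1},\dots,\mathsf P_1,\mathsf B$.

If $s_1=\tau+r$ with $r>0$, then lowering $s_1$ to $\tau$ increases no descent term. It increases $\Phi$ by at most $w_1r-r^q\le w_1^{1+\theta}$. Applying this to a minimizer of $\Phi$, if necessary, gives for large $N$
$$\min\hat\Phi\le\Phi^\star+\zeta\tau^\nu+w_1^{1+\theta}<\Phi^\star+c_1N^{-\omega}.$$
Every optimal prediction therefore waits, and its amplitudes minimize $\hat\Phi$.

*The closed loop.* It remains to show that every minimizer of $\hat\Phi$ has $s_1=\tau$. If $s_1=\tau+r$ with $r>0$, the above replacement changes $\hat\Phi$ by at most $w_1r-r<0$.

If $s_1=\tau-r$ with $r>0$, apply the map $y\mapsto\max\{y,\min\{\tau,y+r\}\}$ to $s_1,\dots,s_N$. This map is non-decreasing and $1$-Lipschitz, so no descent term increases, and the first one falls by $r$. The other terms increase by at most $2qN\tau^{q-1}r+\zeta\nu r\le3r/4$. Again $\hat\Phi$ decreases.

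Hence $\mu_N(x_0)=x_0$, and $E_N\ge\ell(x_0,x_0)\ge\zeta\eta^\nu N^{-\omega}$. This proves Theorem 2(b) and (c).

**Example 4 (Attaining $\Lambda$).** Take $\sigma_k$ from (9) and $\pi_k,e_k,g_k$ from Lemma 1. Let $\mathbb X=\mathbb I_{[0,N]}$. Put $h(k)=1$ if $k\ge1$ and $g_k>0$, and $h(k)=0$ otherwise.

The set $S=\{k:\pi_k>0\}$ contains $N$, and $e_k=0$ for $k\in S$. For consecutive elements $k<k'$ of $S$, define
$$a_k=\frac1{b_{k-1}}\sum_{j=k}^{k'-1}w_jh(j+1),$$
and let $a_k=0$ for $k\notin S$. Set
$$\tilde\ell(x,0)=0,\qquad\tilde\ell(1,1)=\Lambda',\qquad\tilde\ell(k,k+1)=a_k\quad(1\le k<N).$$
We call all other transitions *expensive* and give them $\tilde\ell=2/b_{N-1}$. The stage cost $\ell(x,u)=\tilde\ell(x,u)+h(x)-h(u)$ satisfies (8) with $\ell^\star=0$ and $H\le1$.

To verify strict dissipativity, add $\epsilon(N+1-k)$ to the storage $-h(k)$ for $k\ge1$. For small $\epsilon>0$, the resulting rotated cost is positive except at $(0,0)$. Since $\mathbb X$ is finite, Assumptions 1–3 hold.

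We now start at $x_0=1$ and evaluate (3) with $\lambda=-h$. A prediction with an expensive transition has value at least $1$. Any other prediction that does not begin by waiting has the form $1,2,\dots,k,0,\dots,0$ with $k\in\mathbb I_{[1,N]}$, and its value is
$$F_k=\sum_{j=1}^{k-1}\big(b_{j-1}a_j-w_jh(j+1)\big).$$
Since $w_j=0$ for $j<\min S$, the choice of the $a_j$ gives $F_k\ge0$ for all $k$ and $F_k=0$ for $k\in S$. Thus $\sum_k\pi_kF_k=0$.

The waiting prediction $1,1,2,\dots,N$ has value $\Lambda'+\sum_jb_ja_j-\sum_jw_jh(j)$. Subtracting $\sum_k\pi_kF_k=0$ shows that this equals
$$\Lambda'+\sum_{j=1}^{N-1}e_ja_j-\sum_{j=1}^Ng_jh(j)=\Lambda'-\Lambda(b)<0 .$$
So every minimizer begins by waiting, and the closed loop pays $\Lambda'$ in every step.

## 5 Conclusion and outlook

For Lipschitz problems with growth order $q\ge2$, the order of the discount at the end of the horizon determines the worst-case performance exponent. The exponent increases with this order until it reaches $q/(q-1)$, which no non-increasing weights can exceed. Since $q/(q-1)\le2$, a discount of order $3$ attains the optimal rate for all $q\ge2$ and all periods at once, and it retains practical asymptotic stability. One such discount is $\big(1-((2\xi-1)^+)^2\big)^3$, which keeps the undiscounted first half favored in [1].

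We have not determined whether the logarithm in Theorem 1 is necessary at the critical order $m=q/(q-1)$. Our results also concern worst cases only. How much a flat end gains on a particular plant at moderate horizons remains to be studied numerically.

## Appendix: Proofs of Lemmas 1–4

*Proof of Lemma 1.* Fix $k\in\mathbb I_{[1,N]}$. Starting from $x_1$, apply $u_1,\dots,u_{k-1}$, which reaches $x_k$ at prediction step $k-1$, and then continue optimally. By (3),
$$W(x_1)\le\sum_{j=1}^{k-1}\big(b_{j-1}\tilde\ell_j+w_j\lambda(x_{j+1})\big)+R_k(x_k).$$
Multiply by $\pi_k$ and sum over $k$. Since $\sum_{k>j}\pi_k=\sigma_j$, we obtain
$$W(x_1)\le\sum_{j=1}^{N-1}\sigma_j\big(b_{j-1}\tilde\ell_j+w_j\lambda(x_{j+1})\big)+\sum_{k=1}^N\pi_kR_k(x_k).$$
Subtracting the expression (3) for $W(x_0)$ gives (4). ∎

*Proof of Lemma 2.* (a) In both cases $\beta$ is Lipschitz, and $-\beta'(\xi)\ge c(1-\xi)^{m-1}$ almost everywhere on some interval $[1-2\delta,1]$. For a discount of order $m$, this follows from
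$$-\beta'(\xi)=(1-\xi)^{m-1}\big(m\phi(\xi)-(1-\xi)\phi'(\xi)\big).$$
We also have $c(1-\xi)^m\le\beta(\xi)\le C(1-\xi)^m$ on $[0,1]$. For steep discounts, this follows from integration, monotonicity, and the Lipschitz bound. As $1-(k-1)/N=n_k/N$, the bounds on $b_{k-1}$ follow. If $n_k\le2\delta N$, integration gives
$$w_k\ge cN^{-m}\big(n_k^m-(n_k-1)^m\big)\ge cN^{-m}n_k^{m-1}.$$

(b) For $n_k\le2$, we use $|w_k-w_{k+1}|\le b_{k-1}$. For $n_k\ge3$, we have $|\beta''|\le C(n_k/N)^{m-2}$ almost everywhere on $[\frac{k-1}N,\frac{k+1}N]$. If $\beta'$ has no jump in this interval, the second difference therefore satisfies
$$|w_k-w_{k+1}|\le CN^{-2}(n_k/N)^{m-2}\le Cb_{k-1}/n_k^2 .$$
Jumps occur only for $m=1$ and affect a bounded number of indices.

For $m>1$, summation gives $v_k\le CN^{-m}\sum_{n\le n_k}n^{m-2}\le Cb_{k-1}/n_k$. For $m=1$, the function $\beta'$, extended by zero, has bounded variation, so $v_k\le C/N\le Cb_{k-1}/n_k$. Finally, $w_k\le v_k$ because $w_{N+1}=0$. ∎

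*Proof of Lemma 3.* By minimality of $\Pi^\star$ and continuity of $f$, there is $\kappa_0>0$ such that $\|(x,u)\|_{\Pi^\star}\le\kappa_0$ implies $\iota(f(x,u))=\iota(x)+1$ for every feasible step. A step that violates this identity therefore has $\tilde\ell\ge a\kappa_0^q$.

(a) We have $G_k(i)=\Gamma_k(i)-\Gamma_{k+1}(i+1)$ with $\Gamma_{T+1}=0$. The difference to be bounded thus equals
$$\sum_{k=1}^{T-1}\big(\Gamma_{k+1}(\iota(x_{k+1}))-\Gamma_{k+1}(\iota(x_k)+1)\big).$$
Only violating steps contribute, and each contributes at most $2\|\Gamma_{k+1}\|_\infty\tilde\ell_k/(a\kappa_0^q)$ in absolute value.

(b) The rotated cost vanishes on $\Pi^\star$, because it is non-negative and sums to zero over a period. By Lipschitz continuity, $\tilde\ell(x,u)\le C\|(x,u)\|_{\Pi^\star}$. We construct a feasible trajectory $(y_j,\bar u_j)$ with $y_0=x$ such that
$$\sum_{j\ge0}\tilde\ell(y_j,\bar u_j)\le Cd(x),\qquad\sup_j\big|\lambda(y_j)-\lambda^\star(\iota(x)+j)\big|\le Cd(x).\tag{11}$$

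If $d(x)\le\min\{\kappa,\kappa_0/L_c\}$, we steer to the nearest point of the orbit in $M_1$ steps and then follow the orbit. All state-input pairs stay within $L_cd(x)\le\kappa_0$ of $\Pi^\star$. Hence $\iota(y_j)=\iota(x)+j$, and (11) follows.

Otherwise, we reach the orbit in at most $M_1+M_2$ steps and then follow it. Both left-hand sides in (11) are bounded by a constant, while $d(x)$ is bounded away from zero, so (11) holds again.

Use this trajectory in the definition of $R_k$. The claim follows from (11), the monotonicity of $b$, and $\sum_{j=k}^Nw_j=b_{k-1}$. ∎

*Proof of Lemma 4.* We compare $s$ with sequences obtained by raising its entries to a threshold. For every threshold $z$,
$$(y-y')^+=(\max\{y,z\}-\max\{y',z\})^++(\min\{y,z\}-\min\{y',z\})^+.\tag{12}$$
Raising entries to $z$ thus removes exactly the part of each descent that lies below $z$. Put $n=N-j$.

*Case 1: $n>\delta N$, or the scheme is undiscounted.* Then $b_j\ge b_*$. If $\min\{s_j,s_{j+1}\}\ge\tau/2$, the added term is at least $b_*\tau/2$.

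Otherwise, replace every $s_k$ by $\max\{s_k,\tau\}$. The original sequence falls from $s_0=\tau$ to below $\tau/2$ by time $j+1$. By (12), the descent terms decrease by at least $b_*\tau/2$ in total. The other terms increase by at most $2N\tau^q=2\eta^{q-1}\tau\le b_*\tau/4$.

In both situations, the left-hand side in the lemma exceeds $\Phi^\star$ by at least $b_*\tau/4\ge cN^{-\omega}$.

*Case 2: $n\le\delta N$ and the scheme is discounted.* Put $z=\eta n^{-\theta}$. Since $m\ge1\ge\theta$, Lemma 2(a) gives
$$b_jz\ge c_0\eta N^{-m}n^{m-\theta}\ge c_0\eta N^{-m}.$$
It therefore suffices to establish an excess of $cb_jz$. This is immediate if $\min\{s_j,s_{j+1}\}\ge z/4$, so suppose the opposite.

Replace $s_k$ by $\max\{s_k,z\}$ for all $k>j-n$. These indices satisfy $k\ge1$ and $n_k\le2n\le2\delta N$. Hence
$$w_k\ge\frac{c_0b_{k-1}}{2n},\qquad q(b_{k-1}+b_k)z^{q-1}\le\frac{c_0b_{k-1}}{4n}\le\frac{w_k}2 .$$
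The $k$-th summand of the first sum in (10) thus decreases by at least $\frac12w_k(z-s_k)^+$, and no other term increases.

If $s_k\le z/2$ for all $n$ indices with $j-n<k\le j$, then $\Phi$ decreases by at least $c_0b_jz/8$. If not, the sequence falls from above $z/2$ to below $z/4$ between one of these indices and time $j+1$. By (12), the descent terms then decrease by at least $b_jz/4$. In either case, $\Phi(s)\ge\Phi^\star+cb_jz$. ∎
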